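# Exact Learning Curves for Bounded-Score Diffusion Models and VAE Priors in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic analyses of diffusion models (DMs) and variational autoencoders (VAEs) bound the generation error through the size of the score and the divergence from the prior. We determine exactly what error such assumptions allow in high dimension. Suppose that the data score differs from the Gaussian score by at most $L$, and that there are $m$ samples in dimension $d$ with $d^{j-1}\ll m\ll d^j$. We show that (1) the minimax error converges to $L^2/(2j)$ in KL divergence and to $L/j$ in Wasserstein distance, and to $\sqrt{2K/j}$ in Wasserstein distance if the data are only known to lie within $K$ nats of the prior; (2) these values are attained by maximum likelihood with learned polynomial features, with an error bound computable from the training data; and (3) the cost of learning the generator does not grow with the diffusion time. The main tool is a pair of transport and log-Sobolev inequalities whose constants improve on the classical ones by a factor of $j$.

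## 1 Introduction

DMs and VAEs learn distributions in thousands of dimensions from datasets whose size is a small power of the dimension. Classical nonparametric rates have the form $m^{-c/d}$ and say nothing in this regime. Information-theoretic bounds are attractive because they depend on how far the model moves from its prior, and not explicitly on $d$.

Chen, Zhu and Shkurti (2025) developed such bounds for both model families, with one term for the encoder and one for the generator. For scores bounded by $L$ and diffusion time $T$, their generator term is of order $L\sqrt{T/m}$. From it they infer an $m^{-1/2}$ rate and a trade-off in $T$. Their bound also contains a training loss that is left uncontrolled, so the underlying question remains. *If all we know is that the score is bounded, how well can the distribution be learned, and what does diffusion time cost?*

We answer this question with exact constants. Let $j$ be the integer with $d^{j-1}\ll m\ll d^j$. Our contributions are the following.

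**1. Improved functional inequalities.** Suppose that the likelihood of a model cannot be increased by using more polynomial features of degree below $j$. Then its remaining error obeys Talagrand's inequality and the log-Sobolev inequality with constants smaller by a factor of $j$ (Theorem 4.1). This holds uniformly in the dimension.

**2. The optimal prior term for VAEs.** Learning the prior reduces the term $\sqrt{2K}$ caused by a prior mismatch of $K$ nats to $\sqrt{2K/j}$. No method does better in the worst case (Corollary 5.1).

**3. The exact learning curve of DMs.** The minimax KL error for bounded scores converges to $L^2/(2j)$ (Theorem 6.1). This has two consequences.

**(a)** The curve is a staircase in $\log m/\log d$. Reaching KL error $\varepsilon$ takes $\Theta(d^{\lfloor L^2/(2\varepsilon)\rfloor})$ samples, with no logarithmic factors, whenever $L^2/(2\varepsilon)$ is not an integer. In particular, no vanishing dimension-free rate is possible.

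**(b)** An optimal learner faces no trade-off in $T$ at leading order. Its encoder term is at most $L^2e^{-2T}/2$, and its generator term is $L^2/(2j)$ for every $T$ (Theorem 6.3).

## 2 Related Work

**Theories for VAEs.** Mbacke et al. (2023) and Chen et al. (2025) bound the Wasserstein error of a VAE by its reconstruction error plus terms involving the divergence of the encoder from a fixed prior. Those terms need not decrease with $m$. Dai and Wipf (2019) and Vahdat et al. (2021) learn the prior to reduce this mismatch. We determine how much of it can be removed in the worst case.

**Generalization theory for diffusion models.** Minimax rates in fixed dimension are known for Wasserstein estimation (Niles-Weed and Berthet, 2022), DMs (Oko et al., 2023) and score estimation (Wibisono et al., 2024). Gatmiry et al. (2024) learn Gaussian mixtures with piecewise polynomial scores. Pai et al. (2026) fit scaling laws to the information that a generated sample carries about the training set. These works do not identify the minimax risk when $m$ is polynomial in $d$.

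**Polynomial sample sizes.** The closest statistical results concern regression. Ghorbani et al. (2021) found a staircase in $\log m/\log d$ for kernel methods. Bizeul and Klartag (2025) obtained the minimax rate $\log d/\log m$, up to constants, for Lipschitz regression under Gaussian design. There the estimator is a linear projection onto polynomials. For distributions, the error is measured under the unknown law, and matching polynomial moments does not give the sharp constant (Section 4).

**Tools.** We use the Gaussian approximation theory of Wiener chaos (Nualart and Peccati, 2005; Peccati and Tudor, 2005; Nualart and Ortiz-Latorre, 2008). Decompositions of polynomials into well-behaved pieces are due to Kane (2012) and De and Servedio (2014); see also Herry et al. (2024). Lemmas B.1 and B.2 are versions of these known results, proved here for completeness. Our stopping rule borrows the idea of the strong regularity lemma (Alon et al., 2000). Eldan et al. (2020) showed that Gaussian mixtures obstruct naive improvements of the log-Sobolev inequality. Theorem 4.1 fits such structure before measuring the error.

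## 3 Problem Setup

**Notations.** The prior is $\pi=\mathcal N(0,I_d)$. Densities are taken with respect to $\pi$, with $f=dP/d\pi$ and $q=dQ/d\pi$. We write $\|\cdot\|_2$ for the norm of $L^2(\pi)$, and $[y]_k$ for $y$ clipped coordinatewise to $[-k,k]$. For a Markov kernel $G$, $G\#Q$ is the image of $Q$. The training set is $S=(X_1,\dots,X_m)\sim P^m$.

### 3.1 Generators and Data Classes

The variance-preserving encoder is the Ornstein–Uhlenbeck semigroup
$$U_tg(x)=\mathbb E\,g\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big),\qquad Z\sim\pi .$$
It sends $P$ to the law $P_t$ with density $U_tf$. A generator with diffusion time $T$ solves
$$d\hat X_s=(-\hat X_s+2u_s)\,ds+\sqrt2\,dB_s,\qquad \hat X_0\sim\pi,\quad 0\le s\le T. \tag{1}$$
The ideal control $u_s=\nabla\log U_{T-s}f(\hat X_s)$ is the score relative to the prior. A density with Gaussian tails cannot have a bounded score in the absolute sense, so we bound this relative score. We study two classes:
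$$\mathcal B_L=\{P:\ \log f\text{ is }L\text{-Lipschitz}\},\qquad \mathcal P_K=\{P:\ \mathrm{KL}(P\|\pi)\le K\}.$$

Members of $\mathcal B_L$ have relative score at most $Le^{-t}$ at time $t$, and $\mathcal B_L\subset\mathcal P_{L^2/2}$ by the log-Sobolev inequality. By Girsanov's theorem, $\mathcal P_K$ contains the output of every generator with energy $\mathbb E\int_0^T|u_s|^2ds\le K$, whatever its architecture or diffusion time.

### 3.2 Setup for Generalization Analysis

For $\mathbb D\in\{\mathrm{KL},W_1\}$, the **minimax risk** over a class $\mathcal C$ is
$$\mathcal R_{\mathbb D}(\mathcal C)=\inf_{\hat Q}\sup_{P\in\mathcal C}\mathbb E_S\,\mathbb D(P,\hat Q).$$
The infimum is over all estimators, and the KL loss is $\mathrm{KL}(P\|\hat Q)$.

Fix $j\ge1$ and $K>0$. The **feature models** $\mathcal Q_k$ are the probability densities
$$q(x)=\psi\big([p_1(x)]_k,\dots,[p_k(x)]_k\big)$$
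that satisfy three conditions:

- each $p_i$ is a polynomial of degree below $j$ with $\|p_i\|_2\le k$;
- $\psi:[-k,k]^k\to[1/k,k]$ is $k$-Lipschitz;
- $\mathrm{KL}(Q\|\pi)\le K+1$.

Both the features $p_i$ and the link $\psi$ are trainable. The classes increase with $k$, and $\mathcal Q_1=\{\pi\}$. For $Q\in\mathcal Q_k$ and $k'\ge k$, the **remaining gain** is
$$\eta_{k'}(P,Q)=\sup_{q'\in\mathcal Q_{k'}}\mathbb E_P\log(q'/q)\ \ge0 .$$

## 4 General Theoretical Results

**Theorem 4.1.** *Fix integers $j,k\ge1$ and reals $K,\delta>0$. There is an integer $k'=k'(j,k,K,\delta)\ge k$ such that the following hold in every dimension, for every $P\in\mathcal P_K$ and $Q\in\mathcal Q_k$, with $\eta=\eta_{k'}(P,Q)$.*

*(a)* $\displaystyle W_1(P,Q)\le\sqrt{\frac{2\,\mathrm{KL}(P\|Q)}{j}}+3\sqrt{K+3}\,\eta^{1/4}+\delta .$

*(b) If $P\in\mathcal B_L$ with $L^2=2K$, then* $\displaystyle \mathrm{KL}(P\|Q)\le\frac1j\Big(\frac{L^2}{2}-\mathbb E_P\log q\Big)+\eta+\delta .$

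**Discussion.** For $j=1$ the only model is $\pi$, and these are the classical transport and log-Sobolev bounds. For larger $j$, the model $Q$ may be multimodal and far from Gaussian. The factor $1/j$ comes from a limiting description of Gaussian space. Every Lipschitz function becomes a function of independent Gaussian variables, each of which is a polynomial of some degree $r$ with gradient of length $\sqrt r$. The model accounts for all variables with $r<j$. Shifting any other variable by one unit takes a displacement of at most $1/\sqrt j$. The proof is in Appendix B.

The nonlinear link is essential. The mixture $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$ has the same mean as $\pi$ and divergence at most $|\mu|^2/2$ from it. Yet its $W_1$ distance from $\pi$ is at least $|\mu|-1$. Matching means alone therefore does not give (a) for $j=2$.

**The learner.** Given $\delta>0$, set $I=\lceil1/\delta\rceil$, $k_1=1$ and $k_{i+1}=k'(j,k_i,K,\delta)$. Let
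$$\hat\ell_i=\max_{q\in\mathcal Q_{k_i}}\frac1m\sum_{l=1}^m\log q(X_l).$$
Choose the index $i\le I$ that minimizes $\hat\ell_{i+1}-\hat\ell_i$, and output a maximizer $\hat Q\in\mathcal Q_{k_i}$. Maximizers exist by compactness, and we take a measurable selection. Write $\hat B=(K-\hat\ell_i)_+\le K$ for the part of the budget that the training likelihood leaves unexplained.

**Theorem 4.2.** *For all $j,K$ and $\varepsilon>0$ there are $\delta,C>0$ with the following property. In every dimension, for $m\ge Cd^{j-1}$ and $P\in\mathcal P_K$, there is a random variable $e\ge0$ with $\mathbb Ee\le\varepsilon$ such that*
$$W_1(P,\hat Q)\le\sqrt{2\hat B/j}+e .$$
*If $P\in\mathcal B_L$ with $L^2=2K$, then also*
$$\mathrm{KL}(P\|\hat Q)\le\hat B/j+e,\qquad W_1(P,\hat Q)\le\sqrt{2\hat B}/j+e .$$

The leading terms depend only on the class parameter and the training data. Their worst-case values cannot be improved.

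**Theorem 4.3.** *Fix $j,K,L$, and let $d\to\infty$ with $m=o(d^j)$. Then*
$$\liminf\mathcal R_{\mathrm{KL}}(\mathcal B_L)\ge\frac{L^2}{2j},\qquad \liminf\mathcal R_{W_1}(\mathcal B_L)\ge\frac Lj,$$
$$\liminf\mathcal R_{\mathrm{KL}}(\mathcal P_K)\ge K,\qquad \liminf\mathcal R_{W_1}(\mathcal P_K)\ge\sqrt{\frac{2K}j}.$$

These two theorems are proved in Appendices C and D.

## 5 Analysis of VAEs

Let an encoder $E$ and a generator $G$ with latent space $\mathbb R^d$ be fixed independently of $S$. Assume $W_1(G(z),G(z'))\le\ell|z-z'|$, as holds for a Gaussian decoder with $\ell$-Lipschitz mean and fixed covariance. Let $\mathrm{Rec}=\mathbb E|\hat X-X|$, where $X\sim P$, $Z\sim E(X)$ and $\hat X\sim G(Z)$.

**Corollary 5.1.** *Suppose $\mathrm{KL}(E\#P\|\pi)\le K$. Apply the learner to the codes $Z_l\sim E(X_l)$. With the constant $C$ of Theorem 4.2, if $m\ge Cd^{j-1}$, then*
$$\mathbb E\,W_1(P,G\#\hat Q)\le\mathrm{Rec}+\ell\big(\sqrt{2K/j}+\varepsilon\big).$$
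*As $d\to\infty$ with $m=o(d^j)$, no estimator achieves a smaller constant than $\sqrt{2K/j}$ for all such $P,E,G$.*

**Comparison with previous VAE bounds.** The bounds of Mbacke et al. (2023) and Chen et al. (2025) keep the prior fixed, which corresponds to $j=1$. They use the average of $\mathrm{KL}(E(X)\|\pi)$, which is at least the divergence of the aggregated posterior $E\#P$ and can be much larger. On the other hand, they use the empirical reconstruction error, while Corollary 5.1 uses its population value.

**Insights for fine-tuning.** Let $G$ be a pre-trained invertible $\ell$-Lipschitz flow, and take $E=G^{-1}$. Then $\mathrm{Rec}=0$, and the hypothesis becomes $\mathrm{KL}(P\|G\#\pi)\le K$. So every target within $K$ nats of the pre-trained model can be learned to error $\ell\sqrt{2K/j}+o(1)$, with no smoothness assumption on the target.

## 6 Analysis of Diffusion Models

Maximum likelihood over $\mathcal Q_k$ amounts to likelihood-weighted denoising score matching over the scores $\nabla\log U_tq$, $t\in(0,\infty)$ (Song et al., 2021). The learner of Section 4 is thus a DM trained by the usual objective on a particular family of scores. Proofs for this section are in Appendix E.

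### 6.1 The Exact Learning Curve

**Theorem 6.1.** *Fix $j\ge1$ and $K,L>0$. Let $d\to\infty$ with $m/d^{j-1}\to\infty$ and $m/d^j\to0$. The minimax risks converge to the following values.*

| Class | KL divergence | Wasserstein distance |
|---|---|---|
| Bounded score, $\mathcal B_L$ | $L^2/(2j)$ | $L/j$ |
| Bounded energy, $\mathcal P_K$ | $K$ | $\sqrt{2K/j}$ |

*In particular, this holds for $m=\lfloor d^\alpha\rfloor$ with $j=\lceil\alpha\rceil$, for every non-integer $\alpha>0$.*

**Corollary 6.2.** *Fix $\varepsilon>0$. As $d\to\infty$, the least sample size with risk at most $\varepsilon$ is $\Theta(d^{\lfloor\beta\rfloor})$, provided $\beta$ is not an integer. Here $\beta=L^2/(2\varepsilon)$ for $(\mathcal B_L,\mathrm{KL})$, $\beta=L/\varepsilon$ for $(\mathcal B_L,W_1)$, and $\beta=2K/\varepsilon^2$ for $(\mathcal P_K,W_1)$.*

Bounded energy alone thus permits Wasserstein learning, but no worst-case progress in KL at any polynomial sample size. Bounded scores permit both. Any valid KL bound over $\mathcal B_L$ whose generator term is $O(m^{-1/2})$ must carry, asymptotically and in the worst case, at least $L^2/(2j)$ in its other terms.

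### 6.2 The Role of the Diffusion Time

Let $Q^T$ be the output of (1) when it is run for time $T$ with the scores of $Q$. Equivalently, draw $X_T\sim\pi$, and then draw $X_0$ from its conditional law given $X_T$ under the forward process started at $Q$.

**Theorem 6.3.** *In the setting of Theorem 4.2, for $P\in\mathcal B_L$ with $L^2=2K$ and every $T>0$,*
$$\mathbb E\,\mathrm{KL}(P\|\hat Q^T)\le\underbrace{\frac{L^2}{2}e^{-2T}}_{\text{encoder}}+\underbrace{\frac{L^2}{2j}}_{\text{generator}}+\varepsilon .$$

Theorem 4.3 applies to every diffusion time, including one selected from the data. Hence shortening $T$ cannot improve the limiting minimax risk, and $T=\frac12\log(j/\rho)$ already comes within a factor $1+\rho$ of it. Trade-offs can still occur for particular algorithms and datasets, as in the experiments of Chen et al. (2025).

### 6.3 Growing Score Bounds

Some restriction on $L$ is necessary.

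**Proposition 6.4.** *For all $m,d\ge1$ and $L^2\le d$,*
$$\mathcal R_{\mathrm{KL}}(\mathcal B_L)\ge\Big(1-\frac1m\Big)\Big(1-\frac{L^2}d\Big)\frac{L^2}2-2\log m .$$

When $1\ll\log m\ll L^2\ll d$, no learner improves at leading order on outputting the prior. At polynomial sample sizes, the staircase therefore cannot extend beyond $L^2$ of order $\log d$.

## 7 Conclusion

For fixed score or energy budgets, we determined the limiting minimax risk at every polynomial sample size away from the integer powers of $d$. Each additional power of $d$ lets the learner capture all structure carried by polynomial features of one more degree, and the remaining error is governed by Gaussian inequalities with improved constants. Diffusion time adds no statistical cost at this order. Limitations are listed in Appendix F.

## A Preliminaries

We use the following standard facts (Bakry et al., 2014; Nourdin and Peccati, 2012). Expectations of functions on $\mathbb R^d$ are under $\pi$ unless indicated otherwise.

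**(A1) Entropy inequality.** On any probability space, for a density $w$ and a random variable $g$,
$$\mathbb E[wg]\le\mathbb E[w\log w]+\log\mathbb Ee^g .$$

**(A2) Concentration.** A centered $\ell$-Lipschitz function satisfies $\mathbb Ee^{\lambda g}\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$. Any random variable satisfying this bound with $\ell=1$ has
$$\mathbb Ee^{g^2/4}\le\sqrt2,\qquad |\mathbb E[wg]|\le\sqrt{2\,\mathbb E[w\log w]}$$
for every density $w$. In particular, $W_1(P,\pi)\le\sqrt{2\,\mathrm{KL}(P\|\pi)}$.

**(A3) Log-Sobolev inequality.** A density $w$ satisfies $\mathbb E[w\log w]\le\frac12\mathbb E[|\nabla w|^2/w]$. Also, $\mathrm{KL}(P_t\|\pi)\le e^{-2t}\mathrm{KL}(P\|\pi)$.

**(A4) Hermite expansion.** Let $\mathcal H_k$ be the span of the Hermite polynomials of total degree $k$, with orthogonal projection $\Pi_k$. The operator $\mathscr L=\Delta-x\cdot\nabla$ acts on $\mathcal H_k$ as $-k$, and $U_t$ acts as $e^{-kt}$. For $\ell$-Lipschitz $g$,
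$$\|g-\Pi_{\le N}g\|_2^2\le\ell^2/(N+1),\qquad\|g-U_tg\|_2^2\le t\ell^2 .$$
Polynomials of degree at most $k$ satisfy $\|p\|_4\le3^{k/2}\|p\|_2$.

Each $h\in\mathcal H_k$ equals $I_k(A)$ for a symmetric $k$-tensor $A$, with $\|h\|_2^2=k!\|A\|^2$. Writing $\tilde\otimes_r$ for symmetrized contraction over $r$ indices,
$$I_k(A)I_l(B)=\sum_{r=0}^{k\wedge l}r!\binom kr\binom lr I_{k+l-2r}(A\tilde\otimes_rB).$$

**(A5) Harnack inequality.** For $w\in L^2(\pi)$,
$$|U_tw(y)|\le e^{|x-y|^2/(4t)}\sqrt{U_t(w^2)(x)} .$$
This follows from Cauchy–Schwarz applied to the likelihood ratio of the two Gaussian kernels.

## B Proof of the Main Theorem

Fix a non-principal ultrafilter on $\mathbb N$, and take all limits in this appendix along it. Bounded real sequences and tight sequences of laws then converge. Functions with index $n$ are defined on $(\mathbb R^{d_n},\pi)$, where the $d_n$ are arbitrary.

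### B.1 Regular Sequences

For $h=I_k(A)$, let $\tau(h)$ be the largest operator norm of $A$ viewed as a $d^r\times d^{k-r}$ matrix, over $1\le r<k$. Set $\tau(h)=0$ if $k=1$. An $L^2$-bounded sequence $h_n\in\mathcal H_k$, $k\ge1$, is *regular of degree $k$* if $\tau(h_n)\to0$. Regular sequences of a given degree form a vector space.

**Lemma B.1.** *For $h\in\mathcal H_k$ and $h'\in\mathcal H_l$, with $k,l\ge1$,*
$$\big\|\langle\nabla h,\nabla h'\rangle-k\,\mathbb E[hh']\big\|_2\le C_{k,l}\big(\tau(h)\|h'\|_2+\tau(h')\|h\|_2\big). \tag{2}$$
*If $\xi_n^1,\dots,\xi_n^r$ are regular of degrees $k_1,\dots,k_r$ and asymptotically orthonormal, then $\langle\nabla\xi_n^a,\nabla\xi_n^b\rangle\to k_a\mathbf 1_{a=b}$ in $L^2$, and $\xi_n\to\mathcal N(0,I_r)$ in law.*

*Proof.* Write $h=I_k(A)$ and $h'=I_l(B)$. We have $2\langle\nabla h,\nabla h'\rangle=(\mathscr L+k+l)(hh')$. Thus $\langle\nabla h,\nabla h'\rangle$ is the product expansion in (A4) with its $r$-th term multiplied by $r$.

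For $1\le r<k$, the contraction has norm at most $\tau(h)\|B\|$. For $1\le r<l$, it has norm at most $\tau(h')\|A\|$. The only other nonzero term has $r=k=l$ and equals $k\,\mathbb E[hh']$. This proves (2) and the first limit.

Integration by parts gives
$$k_a\mathbb E\big[\xi_n^ae^{i\langle t,\xi_n\rangle}\big]=i\sum_bt_b\,\mathbb E\big[\langle\nabla\xi_n^a,\nabla\xi_n^b\rangle e^{i\langle t,\xi_n\rangle}\big].$$
The limiting characteristic function therefore satisfies $\partial_a\varphi=-t_a\varphi$, so it is Gaussian. ∎

**Lemma B.2.** *Let $p_n$ be an $L^2$-bounded sequence of polynomials of degree at most $k$, and let $\varepsilon>0$. There are finitely many regular sequences $\xi_n^a$ of degrees at most $k$, and a fixed polynomial $R$, such that $R(\xi_n)$ has degree at most $k$ and $\lim\|p_n-R(\xi_n)\|_2\le\varepsilon$.*

*Proof.* Call a sequence *approximable at level $k$* if the conclusion holds for every $\varepsilon$. Such sequences form a vector space that is closed for the seminorm $\lim\|\cdot\|_2$. We use induction on $k$. The case $k=0$ is clear, and by induction we may assume $p_n\in\mathcal H_k$.

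Bounded sequences in $\mathcal H_k$, modulo those with vanishing norm, form a Hilbert space, the ultraproduct. Let $\mathbf D$ be the closed span of the sequences $\Pi_k(g_ng_n')$, where $g_n\in\mathcal H_r$ and $g_n'\in\mathcal H_{k-r}$ are bounded and $1\le r<k$.

Suppose $h_n=I_k(A_n)$ is orthogonal to $\mathbf D$. By (A4), $\langle A_n,B_n\otimes B_n'\rangle\to0$ for all bounded symmetric tensors $B_n,B_n'$ of orders $r$ and $k-r$. Take the symmetrized top singular vectors of the corresponding flattening of $A_n$. This shows $\tau(h_n)\to0$. So $p_n$ is the sum of a regular sequence and an element of $\mathbf D$.

Finally, $\Pi_k(g_ng_n')$ equals $g_ng_n'$ minus a bounded sequence of polynomials of degree below $k$. The latter is approximable by induction, as are $g_n$ and $g_n'$ at levels $r$ and $k-r$. The product of their approximants has degree at most $k$. It approximates $g_ng_n'$ by Hölder's inequality and the $L^4$ bound in (A4). Hence all elements of $\mathbf D$ are approximable. ∎

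### B.2 The Limiting Model

**Proposition B.3.** *Let $g_n$ be centered $\ell$-Lipschitz functions, $p_n$ a fixed number of $L^2$-bounded polynomials of degree below $j$, and $f_n$ probability densities. There is an at most countable family of regular sequences $\xi_n^a$, of degrees $k_a$, such that $(\xi_n,g_n,p_n,f_n)$ converges in law to a vector $(\xi,g,p,f)$ with the following properties.*

*The $\xi^a$ are independent standard Gaussians. Let $\mathcal F=\sigma(\xi^a:k_a<j)$, and let a bar denote conditional expectation given $\mathcal F$. Then $p$ is $\mathcal F$-measurable, and*
$$\mathbb E\big[e^{\lambda(g-\bar g)}\mid\mathcal F\big]\le e^{\lambda^2\ell^2/(2j)}\qquad(\lambda\in\mathbb R). \tag{3}$$
*Moreover, $w=e^g/\mathbb Ee^g$ satisfies*
$$\mathbb E[\bar w\log\bar w]+j\,\mathbb E[w\log(w/\bar w)]\le\ell^2/2. \tag{4}$$

*Proof.* **Step 1: the variables.** For each $N\ge1$, apply Lemma B.2 with $\varepsilon=1/N$ to $\Pi_{\le N}g_n$ and to each component of $p_n$. This gives countably many regular sequences.

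Apply Gram–Schmidt within each degree, discarding sequences of vanishing norm. By (A4), discarding them does not affect the approximations. Different degrees are orthogonal, so the resulting family is asymptotically orthonormal.

The joint laws are tight and hence converge. By Lemma B.1, the $\xi^a$ are independent Gaussians. By (A4) and Fatou's lemma, $g$ is an $L^2$ limit of polynomials in $\xi$. Likewise $p$ is an $L^2$ limit of polynomials in the $\xi^a$ with $k_a<j$. Also, $g$ inherits the bound in (A2).

**Step 2: the gradient constraint.** Fix $r$, and write $\mathbb E[g\mid\xi^1,\dots,\xi^r]=G(\xi^1,\dots,\xi^r)$. For $V\in C_c^\infty(\mathbb R^r;\mathbb R^r)$, define the vector field
$$\mathbf V_n=\sum_{a\le r}V_a(\xi_n)\nabla\xi_n^a .$$
Integration by parts gives
$$\mathbb E\Big[g_n\Big(\sum_ak_a\xi_n^aV_a-\sum_{a,b}\partial_bV_a\,\langle\nabla\xi_n^a,\nabla\xi_n^b\rangle\Big)\Big]=\mathbb E\langle\nabla g_n,\mathbf V_n\rangle\le\ell\,\mathbb E|\mathbf V_n| .$$
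The $g_n$ are bounded in $L^2$, so Lemma B.1 lets us pass to the limit:
$$\mathbb E\Big[G\sum_ak_a(\xi^aV_a-\partial_aV_a)\Big]\le\ell\,\mathbb E\Big(\sum_ak_aV_a^2\Big)^{1/2}.$$
The left side pairs the distribution $(k_a\partial_aG)_a$ with $V$ times the Gaussian density. By $L^1$–$L^\infty$ duality, $G$ has a Lipschitz version satisfying
$$\sum_ak_a(\partial_aG)^2\le\ell^2\quad\text{almost everywhere}.$$
Call the variables with $k_a<j$ *low*, and the others *high*. Then
$$|\nabla_{\rm lo}G|^2+j\,|\nabla_{\rm hi}G|^2\le\ell^2. \tag{5}$$

**Step 3: the inequalities.** For fixed low variables, $G$ is $(\ell/\sqrt j)$-Lipschitz in the high ones. So (A2) gives (3) for $G$.

Let $W=e^G/\mathbb Ee^G$. Applying (A3) in the high variables gives
$$\mathbb E[W\log(W/\bar W)]\le\tfrac12\mathbb E[W|\nabla_{\rm hi}G|^2].$$
Applying (A3) to $\bar W$, followed by Cauchy–Schwarz, gives
$$\mathbb E[\bar W\log\bar W]\le\tfrac12\mathbb E[W|\nabla_{\rm lo}G|^2].$$
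Together with (5), these prove (4) for $G$.

Now let $r$ increase. The martingale $G$ converges to $g$ almost surely and in $L^2$. Its exponential moments are bounded by those of $g$, so $W\to w$ and $\bar W\to\bar w$ in $L^2$. Conditional Fatou along a subsequence gives (3). The functional $W\mapsto\mathbb E[W\log W]$ is continuous on nonnegative $L^2$ functions, which gives (4). ∎

### B.3 Proof of Theorem 4.1

The gain increases with $k'$, so we may treat (a) and (b) separately. Suppose that one of them fails for every $k'$. For each $n\ge k$, choose $d_n,P_n,Q_n$ that violate it with $k'=n$.

Write $q_n=\psi_n([p_n]_k)$ and $\eta_n=\eta_n(P_n,Q_n)$. Both $\eta_n$ and $\mathrm{KL}(P_n\|Q_n)$ lie in $[0,K+\log k]$. Let $\eta=\lim\eta_n$.

For (a), choose a centered 1-Lipschitz $g_n$ with $\mathbb E[g_n(f_n-q_n)]\ge W_1(P_n,Q_n)-1/n$. For (b), take $g_n=\log f_n-\mathbb E\log f_n$. Apply Proposition B.3.

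**Step 1: the limits of the densities.** The entropy bound makes $f_n$ uniformly integrable. Thus $\mathbb Ef=1$, and Fatou's lemma gives $\mathbb E[f\log f]\le\lim\mathbb E[f_n\log f_n]\le K$.

By Arzelà–Ascoli, $\psi_n\to\psi$ uniformly. So $q_n$ converges, jointly with the other variables, to the $\mathcal F$-measurable density $q=\psi([p]_k)$. We have $\mathbb E[q\log q]\le K+1$ and $\mathbb E[f_n\log q_n]\to\mathbb E[f\log q]$. Put
$$H=\mathbb E[f\log(f/\bar f)],\qquad R=\mathbb E[\bar f\log(\bar f/q)].$$
Both are nonnegative, and
$$H+R=\mathbb E[f\log(f/q)]\le\lim\mathrm{KL}(P_n\|Q_n). \tag{6}$$

**Step 2: $R\le\eta$.** Truncate $\bar f$ to $[1/M,M]$. Approximate the result in $L^1$ by a Lipschitz function of finitely many clipped low variables, with values in the same interval, and normalize it to a density $q'$.

By dominated convergence, we can make both $\mathbb E[\bar f\log q']$ and $\mathbb E[q'\log q']$ arbitrarily close to $\mathbb E[\bar f\log\bar f]\le K$. In particular, we may assume $\mathbb E[q'\log q']<K+1$.

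Evaluate the same function at $\xi_n$, and normalize it to a density $q_n'$. Its features have degree below $j$, its size parameters are bounded, and its entropy converges to that of $q'$. So $q_n'\in\mathcal Q_n$ for all $n$ in a set of the ultrafilter. Therefore
$$\eta\ge\lim\mathbb E[f_n\log(q_n'/q_n)]=\mathbb E[\bar f\log(q'/q)].$$
Improving the approximation gives $R\le\eta$.

**Step 3: part (a).** By (A1) and (A2), $\mathbb E[f_ng_n^2]\le4(K+1)$. Combined with the uniform integrability of $f_n$, this makes $f_ng_n$ uniformly integrable. Hence
$$\lim W_1(P_n,Q_n)=\mathbb E[g(f-q)]=\mathbb E[f(g-\bar g)]+\mathbb E[g(\bar f-q)].$$

For the first term, apply (A1) to the density $f/\bar f$ under the measure weighted by $\bar f$. By (3),
$$\lambda\,\mathbb E[f(g-\bar g)]\le H+\lambda^2/(2j)\qquad(\lambda>0).$$
The first term is therefore at most $\sqrt{2H/j}$.

For the second term, let $v=\mathbb E(\bar f-q)_+$. Pinsker's inequality gives $v\le\sqrt{\eta/2}$. If $v=0$, the term vanishes. Otherwise, the densities $w_\pm=(\bar f-q)_\pm/v$ satisfy $w_+\le\bar f/v$ and $w_-\le q/v$. Both $\mathbb E[\bar f\log_+\bar f]$ and $\mathbb E[q\log_+q]$ are at most $K+2$, so
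$$\mathbb E[w_\pm\log w_\pm]\le(K+2)/v+\log(1/v)\le(K+3)/v .$$
By (A2),
$$\mathbb E[g(\bar f-q)]\le2v\sqrt{2(K+3)/v}\le3\sqrt{K+3}\,\eta^{1/4}.$$
Together with (6), these bounds contradict the assumed violation by the margin $\delta$.

**Step 4: part (b).** Here $f_n=e^{g_n}/\mathbb Ee^{g_n}$ is bounded in $L^2$ by (A2). Thus $f=e^g/\mathbb Ee^g$, and (6) is an equality. By (4), Step 2 and $\mathbb E[\bar f\log\bar f]\ge\mathbb E[f\log q]$,
$$\lim\mathrm{KL}(P_n\|Q_n)=H+R\le\frac1j\Big(\frac{L^2}2-\mathbb E[f\log q]\Big)+\eta .$$
This again contradicts the violation. ∎

## C Proof of Theorem 4.2

Put $k=k_{I+1}$ and
$$\Delta=\sup_{q\in\mathcal Q_k}\Big|\frac1m\sum_l\log q(X_l)-\mathbb E_P\log q\Big| .$$

**Uniform convergence.** Polynomials of degree below $j$ form a vector space of dimension $D\le(2d)^{j-1}$. Their clipped versions have pseudo-dimension at most $D$. A $[0,1]$-valued class of pseudo-dimension $D$ has $L^1$ covering number at most $e(D+1)(2e/\rho)^D$ at scale $\rho$, under every probability measure (Haussler, 1995).

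The functions $\log\psi$ are $k^2$-Lipschitz and bounded by $\log k$ on a fixed cube. They therefore have a finite uniform net whose size does not depend on $d$. Consequently, $\{\log q:q\in\mathcal Q_k\}$ has empirical $L^1$ covering number $N_\rho$ with $\log(2N_\rho)\le C(k,\rho)D$.

Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give
$$\mathbb E\Delta\le2\rho+2\log k\,\sqrt{2C(k,\rho)D/m}.$$
Take $\rho=\delta/4$. Then $\mathbb E\Delta\le\delta$ for all $P$ once $m\ge Cd^{j-1}$.

**The gain is small.** We have $\hat\ell_1=0$, and (A1) gives $\hat\ell_{I+1}\le K+\Delta$. The selected increment is thus at most $(K+\Delta)/I$. For the selected index $i$,
$$\eta:=\eta_{k_{i+1}}(P,\hat Q)\le\hat\ell_{i+1}-\hat\ell_i+2\Delta\le\delta K+3\Delta .$$

**The error bounds.** Since $K-\mathbb E_P\log\hat q\le\hat B+\Delta$, we have $\mathrm{KL}(P\|\hat Q)\le\hat B+\Delta$. Theorem 4.1(a) gives
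$$W_1(P,\hat Q)\le\sqrt{2\hat B/j}+\sqrt{2\Delta}+3\sqrt{K+3}\,\eta^{1/4}+\delta .$$
For $P\in\mathcal B_L$, part (b) gives
$$\mathrm{KL}(P\|\hat Q)\le\hat B/j+\Delta+\eta+\delta .$$
Substituting this into part (a) gives
$$W_1(P,\hat Q)\le\sqrt{2\hat B}/j+\sqrt{2(\Delta+\eta+\delta)}+3\sqrt{K+3}\,\eta^{1/4}+\delta .$$
Let $e$ be the sum of the three remainders. By Jensen's inequality, $\mathbb Ee\to0$ as $\delta\to0$, uniformly in $d$ and $P$. ∎

## D Proof of Theorem 4.3

Fix $a>0$ and $M\ge1$. Put $\lambda=a\sqrt j$ and $D=\binom dj$. Limits are as $d\to\infty$.

**Step 1: random polynomials.** For $\theta$ uniform on $\{\pm1\}^D$, let
$$h_\theta(x)=D^{-1/2}\sum_{J\subset\{1,\dots,d\},\,|J|=j}\theta_J\prod_{i\in J}x_i .$$
Then $h_\theta\in\mathcal H_j$ and $\mathbb E[h_\theta h_{\theta'}]=\theta\cdot\theta'/D$, where the expectation is over $x$.

Let $A$ be a flattening of its tensor with $1\le r<j$ row indices. Then
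$$\|A\|_{\rm op}^4\le\sum_{u,u',v,v'}A_{uv}A_{u'v}A_{u'v'}A_{uv'} .$$
The tuples $u,u',v,v'$ contain $2j$ indices in total. If these are all distinct, the summand has mean zero over $\theta$. There are $O(d^{2j-1})$ other summands, each of absolute value at most $D^{-2}$. Hence $\mathbb E_\theta\tau(h_\theta)^4=O(1/d)$.

Call $\theta$ *good* if $\tau(h_\theta)\le\rho:=d^{-1/8}$. This event has probability $1-o(1)$. Lemma B.1 applies to every sequence of good parameters and every ultrafilter, so its limits hold uniformly over good $\theta$.

**Step 2: a Lipschitz modification.** For good $\theta$, (2) gives $\||\nabla h_\theta|^2-j\|_2=O(\rho)$. This polynomial has degree at most $2j$, so it equals $U_1w$ for some $w$ with $\|w\|_2=O(\rho)$.

By Markov's inequality, the set $\Omega=\{U_1(w^2)\le\rho\}$ has Gaussian measure $1-O(\rho)$. By (A5), whenever $x\in\Omega$ and $|y-x|\le2M$,
$$|\nabla h_\theta(y)|^2\le\Lambda^2:=j+e^{M^2}\sqrt\rho .$$

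It follows that $[h_\theta]_M/\Lambda$ is 1-Lipschitz on $\Omega$. For two points within distance $2M$, integrate along the segment between them. For other pairs, use that the function is bounded by $M$. Extend it to a 1-Lipschitz function $\phi_\theta:\mathbb R^d\to[-M,M]$. For $\theta$ that is not good, set $\phi_\theta=0$.

Define $P_\theta$ by
$$f_\theta=e^{\lambda\phi_\theta}/\mathbb Ee^{\lambda\phi_\theta}.$$
Then $P_\theta\in\mathcal B_\lambda$ and $f_\theta\le e^{2\lambda M}$.

Uniformly over good $\theta$, the law of $\phi_\theta$ under $\pi$ converges to that of $[\xi]_M/\sqrt j$, with $\xi\sim\mathcal N(0,1)$. Therefore
$$\mathrm{KL}(P_\theta\|\pi)\to\kappa_M,\qquad\int\phi_\theta\,dP_\theta\to\mu_M/\sqrt j. \tag{7}$$
Here $\kappa_M$ and $\mu_M$ are the relative entropy and the mean of $[\xi]_M$ under the tilt $e^{a[\xi]_M}$. As $M\to\infty$, $\kappa_M\to a^2/2$ and $\mu_M\to a$.

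**Step 3: the posterior is uninformative.** Draw $\theta$ uniformly and $S\sim P_\theta^m$. Include any independent randomness of the estimator in $S$. Then
$$I(\theta;S)\le m\sup_\theta\mathrm{KL}(P_\theta\|\pi)\le m\lambda^2/2=o(D).$$
Let $\theta'$ be a conditionally independent copy of $\theta$ given $S$. Data processing gives $I(\theta;\theta')=o(D)$.

For independent uniform signs, $\theta\cdot\theta'/\sqrt D$ satisfies the sub-Gaussian bound in (A2). Applying (A1) to the joint law gives
$$\mathbb E(\theta\cdot\theta'/D)^2\le\frac4D\big(I(\theta;\theta')+\log\sqrt2\big)\to0 .$$

Both parameters are good with probability $1-o(1)$. By Lemma B.1, along good pairs with vanishing overlap, $(h_\theta,h_{\theta'})$ converges in law under $\pi$ to two independent Gaussians. Bounded convergence now gives
$$\mathbb E\int f_\theta f_{\theta'}\,d\pi\to1,\qquad\mathbb E\int\phi_\theta\phi_{\theta'}\,d\pi\to0 .$$
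Equivalently, the posterior means $f_S=\mathbb E[f_\theta\mid S]$ and $\phi_S=\mathbb E[\phi_\theta\mid S]$ satisfy
$$\mathbb E\|f_S-1\|_2^2\to0,\qquad\mathbb E\|\phi_S\|_2^2\to0. \tag{8}$$

**Step 4: KL risk.** The posterior mean minimizes the Bayes KL risk. Every estimator therefore satisfies
$$\mathbb E\,\mathrm{KL}(P_\theta\|\hat Q)\ge\mathbb E\,\mathrm{KL}(P_\theta\|\pi)-\mathbb E\int f_S\log f_S\,d\pi .$$
The last term is at most $\mathbb E\|f_S-1\|_2^2$. By (7) and (8), the right side tends to $\kappa_M$.

**Step 5: Wasserstein risk.** By (A2) and (A3), every $P_\theta$ is within $W_1$ distance $\lambda$ of $\pi$. If $W_1(\hat Q,\pi)>2\lambda$, replacing $\hat Q$ by $\pi$ reduces the error for every $\theta$. So assume $W_1(\hat Q,\pi)\le2\lambda$.

For $t>0$, the function $U_t\phi_\theta$ is 1-Lipschitz. Conditioning on $S$ gives
$$\mathbb E\,W_1(P_\theta,\hat Q)\ge\mathbb E\int U_t\phi_\theta\,dP_\theta-\mathbb E\int U_t\phi_S\,d\hat Q .$$
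By (A4) and (7), the first term is at least $\mu_M/\sqrt j-e^{2\lambda M}\sqrt t-o(1)$.

For the second term, couple $X\sim\pi$ and $Y\sim\hat Q$ with $\mathbb E|X-Y|\le2\lambda$. Use (A5) when $|X-Y|\le R$, and use $|\phi_S|\le M$ otherwise. This gives
$$\int U_t\phi_S\,d\hat Q\le e^{R^2/(4t)}\|\phi_S\|_2+2\lambda M/R .$$
Let $d\to\infty$, using (8), then $R\to\infty$, and then $t\to0$. The limit inferior of the Bayes risk is at least $\mu_M/\sqrt j$.

**Step 6: the two classes.** For $\mathcal B_L$, take $a=L/\sqrt j$ and let $M\to\infty$. The two lower bounds become $L^2/(2j)$ and $L/j$.

For $\mathcal P_K$, take $a<\sqrt{2K}$ and $M$ large enough that $\kappa_M<K$. By (7), all $P_\theta$ belong to $\mathcal P_K$ for large $d$. Let $M\to\infty$ and then $a\uparrow\sqrt{2K}$. The lower bounds become $K$ and $\sqrt{2K/j}$. ∎

## E Proofs for VAEs and Diffusion Models

**Proof of Corollary 5.1.** The codes are independent samples from $\nu=E\#P\in\mathcal P_K$. The triangle inequality gives
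$$W_1(P,G\#\hat Q)\le W_1(P,G\#\nu)+W_1(G\#\nu,G\#\hat Q)\le\mathrm{Rec}+\ell\,W_1(\nu,\hat Q).$$
Apply Theorem 4.2. For optimality, take $E$ and $G$ to be the identity and apply Theorem 4.3. ∎

**Proof of Theorem 6.1.** The lower bounds are Theorem 4.3. For the KL upper bound on $\mathcal P_K$, output $\pi$. The other three upper bounds follow from Theorem 4.2, since $\hat B\le K$ and $\varepsilon$ is arbitrary. ∎

**Proof of Corollary 6.2.** Let $i=\lfloor\beta\rfloor$. The limiting risk for $j=i+1$ is strictly below $\varepsilon$, so $Cd^i$ samples suffice by Theorem 4.2. If $i\ge1$, the limiting risk for $j=i$ is strictly above $\varepsilon$. Theorem 4.3 then excludes $m=o(d^i)$ along every sequence of dimensions. ∎

**Proof of Theorem 6.3.** By Bayes' rule, $Q^T$ has density $q\,U_T(1/U_Tq)$. Jensen's inequality gives
$$-\log U_T(1/U_Tq)\le U_T\log U_Tq .$$
The operator $U_T$ is self-adjoint. Hence, by (A1) and (A3),
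$$\mathrm{KL}(P\|Q^T)-\mathrm{KL}(P\|Q)\le\mathbb E[U_Tf\,\log U_Tq]\le\mathrm{KL}(P_T\|\pi)\le\frac{L^2}2e^{-2T}.$$
Take $Q=\hat Q$ and apply Theorem 4.2. ∎

**Proof of Proposition 6.4.** Let $N=m^2$, and draw $\mu_1,\dots,\mu_N$ independently and uniformly from $\{\pm L/\sqrt d\}^d$. Set
$$P_\mu=\frac1N\sum_i\mathcal N(\mu_i,I_d).$$
Its relative score is a convex combination of the $\mu_i$, so $P_\mu\in\mathcal B_L$.

Let $X=\mu_J+Z$ be a fresh sample, and let $h$ denote differential entropy. The Bayes KL risk equals $h(X\mid S)-h(X\mid\mu)$, and $h(X\mid\mu)\le h(Z)+\log N$.

Condition additionally on $J$ and on the component labels of the training samples, which can only reduce $h(X\mid S)$. With probability at least $1-1/m$, the label $J$ is new, and then $\mu_J$ is independent of $S$. In all cases the conditional entropy is at least $h(Z)$. Thus
$$h(X\mid S)\ge h(Z)+(1-1/m)\,d\,\iota(s),\qquad s=L^2/d,$$
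where $\iota(s)$ is the mutual information of a uniform input $\pm\sqrt s$ in standard Gaussian noise.

The output of that channel has $1+\chi^2=\cosh s$ relative to $\mathcal N(0,1)$. Therefore
$$\iota(s)\ge s/2-\log\cosh s\ge s(1-s)/2 .$$
Combining these estimates proves the claim. ∎

## F Limitations

The exact limits are for fixed $L$, $K$ and $j$. The constants $k'$ and $C$ come from a compactness argument and are not explicit. We do not determine the risk for general $1\ll L^2\lesssim\log d$, or in the critical windows $m\asymp d^j$. The learner solves a nonconvex problem, and we do not show that an efficient algorithm attains the same sample complexity. The bounds computed from the training data require a valid value of $K$ or $L$. The results are theoretical, and we report no experiments.
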